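# How Many Thresholds Does Federated Tail Index Estimation Need? Lower Bounds and Near-Oracle Rates for Weakly Separated Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated tail index regression aims to estimate the coefficient of a latent group of clients as accurately as an oracle that knows the groups. We study the limits of this goal for $K$ clients with $N$ observations each, divided into a fixed number $M$ of groups with comparable sizes and small, comparable gaps. The tails are of Hall type with known second-order parameter $\rho$, and $K\le N^\nu$ with $\nu<2\rho$. The oracle rate is $(NK)^{-\gamma}$, where $\gamma=\rho/(2\rho+1)$.

In the model without covariates, we find the minimax rate of procedures that see the data only through Pareto likelihoods at one nonrandom threshold per client. We then allow $L$ such thresholds and take $K=\lfloor N^\nu\rfloor$. Along a sequence of gaps just below the single-client accuracy $N^{-\gamma}$, the best error has the form $N^{-\gamma}K^{-\rho/(2\rho+\kappa_L)}$ at the level of exponents, where
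$$\kappa_1=2M-1,\qquad 1+\frac{c\log M}{L\log(ML)}\le\kappa_L\le M^{1/(L-1)}\quad(L\ge2).$$
In this regime no fixed number of thresholds attains the oracle exponent, while a growing number does. The upper bounds also hold for regression with a fixed number of covariates. For $L\ge2$ they rest on Dyson's lemma from Diophantine approximation.

**Keywords**: Latent groups; Hall class; minimax lower bound; oracle property; Dyson's lemma.

## 1 Introduction

The tail index of a heavy-tailed response is estimated from the few observations above a high threshold. Lowering the threshold supplies more data but worsens the Pareto approximation, and this trade-off limits what one dataset can achieve. Institutions with similar tails therefore have much to gain from combining information, even when they cannot share records and do not know which of them are similar.

Geng, Peng, Zou and Cui (2026) propose a framework for this situation. Each client follows a tail index regression, and each coefficient is constant on unknown groups of clients. Their estimator minimizes a sum of Pareto negative log-likelihoods, one threshold per client, plus sparsity and fusion penalties. They show that some local minimizer equals the oracle estimator that knows the groups. The separation they require is of the order of the *pooled* estimation error, which for many clients is far below the accuracy available to any one of them. This raises two questions. Can the oracle rate be attained at such separations? Does the objective function contain the information needed to attain it?

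The difficulty comes from combining latent groups with an approximate likelihood. At a threshold high enough for the oracle rate, each client's estimate may be much noisier than the gaps between groups. Lower thresholds carry more information about membership, but they introduce an unknown bias that varies from client to client. We quantify this conflict for a fixed number of groups with comparable sizes and gaps, and obtain three main results.

First, in the model without covariates, we determine up to constants the minimax rate of all procedures based on the tail likelihood at one nonrandom threshold per client. It exceeds the oracle rate in order whenever the gaps lie strictly between the oracle error and $\sqrt K$ times that error. No choice of penalty, tuning parameter or optimizer removes the loss.

Second, when $K$ is a power of $N$ and the gaps are slightly below the single-client accuracy, we show that every fixed number of such thresholds still loses a power of $K$. To come within a factor $K^\varepsilon$ of the oracle rate, one needs at least $c/\{\varepsilon\log(1/\varepsilon)\}$ thresholds.

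Third, we show that $C/\varepsilon$ thresholds suffice. The estimator replaces each group label by a polynomial in local estimates computed at several thresholds. The order of vanishing of the polynomial controls the bias, and its degree controls the variance. The ratio of these two quantities is also what governs the Thue–Siegel–Roth method. A complementary lower bound, valid for arbitrary procedures, shows that the separation we require cannot be lowered by a power of $K$.

### 1.1 Related works

Hall and Welsh (1984) found the optimal rate for one tail index. Wang and Tsai (2009) developed tail index regression, and Sasaki, Tao and Wang (2024) treated it in high dimensions. Chen, Li and Zhou (2022) pool samples known to share a tail index. Dupuis, Engelke and Trapin (2023), Chen, Oesting and Zhou (2025) and Yoshida, Momoki and Kawano (2026) estimate unknown groups of extremes. Our results include a regime in which no client can be classified better than by chance.

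For parametric mixtures, Heinrich and Kahn (2018) and Wu and Yang (2020) established the role of the first $2M-1$ moments. Our one-threshold analysis adapts their moment arguments. In a Gaussian mixture with gaps comparable to the noise, unknown labels cost only a constant factor. The polynomial losses proved here in that regime are caused by the Pareto approximation error. The preprint arXiv:2612.13223 tests for distinct tail shapes from binned maxima. In that problem a fixed finite set of cutpoints already achieves the best exponent available to any fixed finite set.

Our one substantial external tool is the several-variable version of the lemma of Dyson (1947), due to Esnault and Viehweg (1984). Our local regression estimator uses the log-log transformation of Nicolau and Rodrigues (2024). Its thresholds depend on the covariates, which avoids the degeneracy described by Yang (2025). We know of no earlier result relating the attainable rate for group coefficients to the number of thresholds.

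Section 2 gives the model. Section 3 states the results and the algorithm, and Section 4 discusses what remains open. All proofs are in the supplementary material that follows.

**Notations.** We write $[n]=\{1,\dots,n\}$, $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. The vector of ones is $\mathbf 1$. Positive constants $c,C$ may depend on all fixed parameters, but not on $N$, $K$ or the gap $d$. Statements hold for all sufficiently large $N$ and $K$.

Given weights $t\in[0,\infty)^n$, the *weight* of a monomial $v^a$ is $t\cdot a$, and its *total degree* is $|a|=\sum_\ell a_\ell$. For a polynomial $F$, $\deg_tF$ is the largest weight of its monomials. We say that $F$ has *index at least* $s$ at $\zeta$ if $\partial^aF(\zeta)=0$ whenever $t\cdot a<s$.

## 2 Model and threshold-based federated estimation

Fix $\rho>0$, $A\ge2$, $\nu\in(0,2\rho)$ and integers $M\ge2$, $p\ge1$. Client $k\in[K]$ holds $N$ independent copies of $(\boldsymbol x,y)\in\mathbb R^p\times(1,\infty)$, and clients are independent. Its conditional tail index is $\alpha_k(\boldsymbol x)=\exp(\boldsymbol x^\top\boldsymbol\theta_k)$.

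**Assumption 2.1.** On each client, $\|\boldsymbol x\|_\infty\le A$, $\|\boldsymbol\theta_k\|_\infty\le A$ and $\lambda_{\min}(\mathbb E\boldsymbol x\boldsymbol x^\top)\ge1/A$. The conditional hazard rate $\lambda_k$ of $z=\log y$ satisfies
$$\left|\frac{\lambda_k(z\mid\boldsymbol x)}{\alpha_k(\boldsymbol x)}-1\right|\le Ae^{-\rho\alpha_k(\boldsymbol x)z},\qquad z>0.\tag{2.1}$$

**Assumption 2.2.** The coefficients $\theta_{11},\dots,\theta_{K1}$ of the first covariate take $M$ values $\beta_1<\dots<\beta_M$, with $d\le\beta_{g+1}-\beta_g\le Ad$. Each value is taken by at least $K/(2M)$ clients.

The other coefficients and the covariate distributions may differ freely across clients. The *covariate-free model* is the submodel with $p=1$, $x\equiv1$ and $|\theta_k|\le1/\log N$. The last restriction lets appropriate thresholds be chosen in advance.

Condition (2.1) gives
$$\mathbb P(y>w\mid\boldsymbol x)=c_k(\boldsymbol x)\,w^{-\alpha_k(\boldsymbol x)}\{1+O(w^{-\rho\alpha_k(\boldsymbol x)})\}.$$
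In the covariate-free model, this implies the Hall expansion of Geng et al. (2026) with any fixed second-order exponent below $\rho$. We ignore this arbitrarily small difference when comparing rates.

Put
$$\gamma=\frac{\rho}{2\rho+1},\quad m=2M-1,\quad \epsilon_{\rm loc}=N^{-\gamma},\quad\epsilon_{\rm or}=(NK)^{-\gamma},\quad S=Nd^{1/\gamma}.$$
Here $\epsilon_{\rm loc}$ is the single-client rate, $\epsilon_{\rm or}$ is the rate with known groups, and $S$ is the signal-to-noise ratio for classifying one client. Throughout,
$$N,K\to\infty,\qquad K\le N^\nu,\qquad \epsilon_{\rm or}\le d\le(\log N)^{-2}.\tag{2.2}$$
The condition $\nu<2\rho$ gives $N\epsilon_{\rm or}^{1/\rho}\ge N^c$. Thus each client has many exceedances at the oracle threshold.

Let $R(d)$ be the infimum of those $\epsilon$ for which some estimator satisfies
$$\mathbb P\Big(\max_g|\widehat\beta_g-\beta_g|\le\epsilon\Big)\ge3/4$$
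uniformly under Assumptions 2.1 and 2.2. The estimator may depend on $d$ and the fixed parameters.

In the covariate-free model, the Pareto negative log-likelihood at threshold $w$ is
$$\theta\mapsto e^\theta T_w-\theta n_w,\qquad n_w=\sum_i\mathbb 1\{y_i>w\},\quad T_w=\sum_i\{\log(y_i/w)\}_+.\tag{2.3}$$
An *$L$-threshold procedure* chooses $L$ nonrandom thresholds above one for each client. Each client splits its sample into a fixed number $q$ of blocks, of equal size up to rounding. It reports (2.3) for every block and threshold, and the server outputs any function of the reports. Let $R_L(d)$ be the analogue of $R(d)$ for these procedures in the covariate-free model.

With nonrandom thresholds, the objective function of Geng et al. (2026) is determined by the reports with $L=q=1$. So are their ADMM iterates, information criterion and debiased estimators. The class also contains every clustering or mixture method applied to the local likelihoods.

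## 3 Theoretical properties and federated algorithm

### 3.1 Theoretical properties

All results assume (2.2). Lower bounds on $R_L$ hold for every fixed $q$, and upper bounds hold for a sufficiently large fixed $q$. We begin with one threshold.

**Theorem 3.1 (Minimax rate with one threshold).** *We have $R_1(d)\asymp\epsilon_1(d)$ and $R(d)\le C\epsilon_1(d)$, where*
$$\epsilon_1(d)=\epsilon_{\rm or}\vee\Big[d\,\big\{1\wedge(KS^m)^{-\rho/(2\rho+m)}\big\}\Big].$$

The rate equals $d$ up to $d_*=(NK^{1/m})^{-\gamma}$. It then decreases, and returns to $\epsilon_{\rm or}$ at $d=\sqrt K\epsilon_{\rm or}$. For example, take $\rho=1$, $M=3$ and $d=\epsilon_{\rm loc}$. One threshold improves on a single client by the factor $K^{1/7}$, while the oracle gains $K^{1/3}$.

In the covariate-free model, with thresholds that balance pooled bias and variance, the separation condition in Theorem 3.1 of Geng et al. (2026) reads $d\ge C\epsilon_{\rm or}$. Their theorem asserts that a good local minimizer exists, and ours does not contradict it. Ours shows that, for $\epsilon_{\rm or}\ll d\ll\sqrt K\epsilon_{\rm or}$, no rule based on the objective function can select that minimizer uniformly over the model.

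The next theorem shows that finitely many additional thresholds do not remove the loss. Define
$$\delta_L=\frac{\log M}{100(L+1)\log\{12M(L+1)\}}.$$

**Theorem 3.2 (Lower bound with $L$ thresholds).** *Fix $L\ge1$, $\xi\in(0,\gamma)$ and $\kappa\in[1,1+\delta_L)$. If $K=\lfloor N^\nu\rfloor$ and $d=\epsilon_{\rm loc}K^{-\xi}$, then*
$$R_L(d)\ge c\,d\,K^{-\rho/(2\rho+\kappa)}.$$

Since $\delta_L$ does not depend on $\xi$, this exceeds $\epsilon_{\rm or}$ by a power of $K$ when $\kappa>1$ and $\xi$ is small. The loss can nevertheless be made an arbitrarily small power.

**Theorem 3.3 (Upper bound with $L$ thresholds).** *Fix $L\ge2$ and $\kappa>M^{1/(L-1)}$. There is $\xi>0$ such that, for all $d\ge\epsilon_{\rm loc}K^{-\xi}$,*
$$R_L(d)\vee R(d)\le\epsilon_{\rm loc}K^{-\rho/(2\rho+\kappa)}.$$

The separation in Theorem 3.3 is necessary at the level of exponents, even if all raw data are pooled.

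**Theorem 3.4 (Lower bound for arbitrary procedures).** *We have*
$$R(d)\ge c\big[\epsilon_{\rm or}\vee\{d\wedge(\epsilon_{\rm or}\epsilon_{\rm loc}/d)\}\big],$$
*and $R(d)\asymp d$ for $d\le d_*$. These lower bounds already hold in the covariate-free model.*

Take $d=\epsilon_{\rm loc}K^{-\xi}$ with fixed $\xi<\gamma$. Theorems 3.3 and 3.4 then show that $R(d)=\epsilon_{\rm or}K^{o(1)}$ if and only if $\xi\le0$. The following corollary describes the boundary.

**Corollary 3.1 (Number of thresholds).** *Let $K=\lfloor N^\nu\rfloor$. There is a sequence $d=\epsilon_{\rm loc}K^{-o(1)}$ with $S\to0$ for which $R(d)=\epsilon_{\rm or}K^{o(1)}$ and the following holds. Let $\kappa_L$ be the infimum of those $\kappa\ge1$ such that $R_L(d)\le\epsilon_{\rm loc}K^{-\rho/(2\rho+\kappa)}$ for some fixed $q$ and all large $N$. Then*
$$\kappa_1=2M-1,\qquad 1+\delta_L\le\kappa_L\le M^{1/(L-1)}\quad(L\ge2).$$

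For $L\ge M$, both bounds on $\kappa_L-1$ equal $(\log M)/L$ up to a factor $O(\log L)$. This gives the threshold counts stated in the introduction. Since $S\to0$, the model contains laws under which no client can be classified asymptotically better than by chance (Section S.6). The oracle exponent is attained all the same.

### 3.2 Federated estimation algorithm

The algorithm has two ingredients. The first is a local estimator with adjustable bias.

**Lemma 3.1 (Local estimators).** *Let $\epsilon_{\rm or}\le h\le\epsilon_{\rm loc}$ and $\sigma_h^2=(Nh^{1/\rho})^{-1}$. Under Assumption 2.1, client $k$ can compute from any one block a statistic $X_k(h)$ with*
$$|\mathbb EX_k(h)-\theta_{k1}|\le Ch,\qquad\mathbb E\{X_k(h)-\theta_{k1}\}^2\le C\sigma_h^2.$$
*In the covariate-free model it can be taken to be a function of (2.3) at $w=h^{-1/\rho}$.*

We call the statistics from different blocks *copies*. The second ingredient is a polynomial substitute for the group label. Let $\mathcal B=\{b\in\mathbb R^M:b_1=0,\ 1\le b_{g+1}-b_g\le A\}$.

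**Proposition 3.1 (Label polynomials).** *Let $n\ge1$, $D>M^{1/n}$ and $\bar t>0$. There are weights $0<t_1\le\dots\le t_n\le\bar t$ and a constant $C$ with the following property. For every $b\in\mathcal B$ there are $\Phi_1,\dots,\Phi_M\in\mathbb R[v_1,\dots,v_n]$, with coefficients bounded by $C$ and $\deg_t\Phi_g\le D$, such that $\Phi_g-\mathbb 1\{g=g'\}$ has index at least $1$ at $b_{g'}\mathbf 1$ for all $g,g'$.*

Take $n=L-1$ and $M^{1/n}<D<\kappa'<\kappa$. Choose the weights so small that
$$D+Mt_n\le\kappa',\qquad t_n\{1+m/(2\rho)\}\le1.\tag{3.1}$$
Set $t_0=1$, $\eta=K^{-\rho/(2\rho+\kappa')}$ and $h_\ell=\epsilon_{\rm loc}\eta^{t_\ell}$ for $\ell=0,\dots,n$. The *U-statistic version* of a polynomial replaces each power $v_\ell^i$ by the average of all products of $i$ distinct copies of the corresponding statistic.

> **Algorithm 1: Multi-threshold federated estimation**
>
> **Clients, in parallel:** send a fixed number of copies of $X_k(h_0),\dots,X_k(h_n)$, all computed from disjoint blocks.
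>
> **Server**, using fresh copies in each step:
>
> 1. Compute the moment estimator $\widetilde\beta$ of Section S.2 at level $h_n$. Put $b_g=(\widetilde\beta_g-\widetilde\beta_1)/d$ and $Y_{k\ell}=\{X_k(h_\ell)-\widetilde\beta_1\}/d$.
> 2. Let $Z_k\in\mathbb R^M$ contain the U-statistic versions of $\Phi_g(Y_{k1},\dots,Y_{kn})$. Use the $\Phi_g$ of least coefficient norm.
> 3. Let $W_k\in\mathbb R^M$ contain the U-statistic versions, in $Y_{kn}$, of the Lagrange basis polynomials with nodes $b_1,\dots,b_M$.
> 4. Compute $\widehat u=(\sum_kW_kZ_k^\top)^{-1}\sum_kW_kY_{k0}$, or set $\widehat u=b$ if the matrix is singular.
>
> **Output:** $\widehat\beta_g=\widetilde\beta_1+d\,\widehat u_g$ for $g\in[M]$.

Step 4 is an instrumental variable regression of the least biased estimates on the nearly unbiased labels $Z_k$. Each client sends a bounded number of scalars in one round.

The exponent $M^{1/n}$ in Proposition 3.1 cannot be improved. This follows by applying the next result to $\sum_gg\Phi_g$ and letting $\bar t\to0$. The same result drives Theorem 3.2.

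**Proposition 3.2 (Converse).** *Let $t\in[0,\infty)^n$, and let a polynomial $\Phi$ take distinct values at $\zeta_1,\dots,\zeta_M$. Suppose that $\partial_\ell\Phi$ has index at least $o_\ell$ at each of these points and that $\deg_t\partial_\ell\Phi\le D_\ell$, where $0<o_\ell\le D_\ell$. Then $\prod_{\ell=1}^nD_\ell/o_\ell\ge M$.*

## 4 Conclusion and discussion

With weakly separated groups, the tail likelihood at one threshold discards information worth a power of the number of clients. Near the single-client accuracy, additional thresholds recover this information gradually. We have determined how many are needed up to a logarithmic factor.

Several questions remain. Theorem 3.2 approaches $d=\epsilon_{\rm loc}$ from below and does not cover equality. The lower bounds on $R_L$ do not cover thresholds selected from the raw data, although Theorem 3.4 does. We have not determined $R(d)$ exactly between $d_*$ and $\epsilon_{\rm loc}$. The upper bounds assume fixed $p$ and known $\rho$, $M$ and $d$. Finally, the label polynomials have very high degree, so Algorithm 1 establishes a rate and is not proposed for moderate sample sizes.

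## Supplementary material

### S.1 Proof of Lemma 3.1

Drop the client index and put $\tau=h^{1/\rho}$. Then $N\tau\ge N^c$ and $h\le\sigma_h$. Integrating (2.1) gives $\mathbb P\{\alpha(\boldsymbol x)z>s\mid\boldsymbol x\}=e^{-s+O(1)}$, uniformly in $s\ge0$ and $\boldsymbol x$.

Suppose that a log-threshold $\zeta(\boldsymbol x)$ satisfies $\alpha(\boldsymbol x)\zeta(\boldsymbol x)=\log(1/\tau)+O(1)$ uniformly. The exceedance probability is then of order $\tau$ for every $\boldsymbol x$. Given $\boldsymbol x$ and an exceedance, the hazard accumulated between $\zeta(\boldsymbol x)$ and $z$ is a standard exponential variable $E$. By (2.1),
$$z-\zeta(\boldsymbol x)=e^{-\boldsymbol x^\top\boldsymbol\theta}E\{1+O(h)\},\tag{S.1}$$
with a nonrandom bound on the error term.

*Covariate-free model.* Take $\zeta=\log(1/\tau)$ and $X=\psi(n_w)-\log T_w$, where $\psi$ is the digamma function. Set $X=0$ if $n_w=0$. Given $n_w\ge1$, (S.1) shows that $X-\theta$ is $O(h)$ plus a centered variable of variance $\psi'(n_w)\le2/n_w$. Also $n_w\ge cN\tau$ outside an event of probability $e^{-N^c}$. Both bounds follow.

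*Regression.* We first build a pilot estimator from half the block. Partition $[-A,A]^p$ into sufficiently small fixed cubes. By boundedness and the eigenvalue condition, there is $c_1>0$ with the following property. For every unit vector $e$, some cube of probability at least $c_1$ has $\boldsymbol x^\top e\ge c_1$ throughout or $\boldsymbol x^\top e\le-c_1$ throughout.

With $s_0=(\log N)/4$, each cube $H$ satisfies
$$\mathbb P(e^{\boldsymbol x^\top\boldsymbol\vartheta}z>s_0\mid\boldsymbol x\in H)\asymp\mathbb E\big[\exp\{-s_0e^{\boldsymbol x^\top(\boldsymbol\theta-\boldsymbol\vartheta)}\}\mid\boldsymbol x\in H\big].$$
Let $\boldsymbol\vartheta$ range over a grid of mesh $1/\log N$ in $[-A,A]^p$. Accept it if the empirical version of the left side lies in $[C_1^{-1}N^{-1/4},C_1N^{-1/4}]$ for every cube of empirical mass at least $c_1/2$.

By Hoeffding's inequality, all frequencies involved are accurate to $O(N^{-1/3})$ outside probability $e^{-N^c}$. For large $C_1$, the grid point nearest $\boldsymbol\theta$ is then accepted. For large $C_2$, every point with $\|\boldsymbol\vartheta-\boldsymbol\theta\|_2\ge C_2/\log N$ is rejected, because on one cube its probability is off by a factor at least $ce^{cC_2}$. Let $\widetilde{\boldsymbol\theta}$ be the first accepted point, or zero if there is none. On the good event, $\zeta(\boldsymbol x)=e^{-\boldsymbol x^\top\widetilde{\boldsymbol\theta}}\log(1/\tau)$ satisfies the condition preceding (S.1).

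On the exceedances in the other half of the block, regress $\psi(1)-\log\{z-\zeta(\boldsymbol x)\}$ on $\boldsymbol x$ by least squares. Let $X$ be the first coefficient, or zero if the Gram matrix is singular. By (S.1), the responses are $\boldsymbol x^\top\boldsymbol\theta+O(h)$ plus independent centered errors of variance $\pi^2/6$.

Outside probability $e^{-N^c}$, there are at most $CN\tau$ exceedances and the Gram matrix is at least $cN\tau\mathbf I$. On the good events the bias is therefore $O(h)$ and the mean squared error is $O(\sigma_h^2)$. Finally, truncate $X$ to $[-1/h,1/h]$. On the good events this changes the mean by $O(h)$ and does not increase the squared error. It also makes the contribution of the bad events negligible. ∎

### S.2 The moment estimator and the upper bound in Theorem 3.1

Let $\epsilon_{\rm or}\le h\le d\wedge\epsilon_{\rm loc}$, so that $\sigma_h/\sqrt K\le h$. Let $\bar X$ be the average over clients of one copy of $X_k(h)$. With probability at least $0.95$, the numbers $u_g=(\beta_g-\bar X)/d$ are bounded by a constant $C_3$. Condition on such an $\bar X$, and let $\pi_g$ be the group proportions.

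Consider the map
$$\Psi(\pi,u)=\Big(\sum_g\pi_gu_g^i\Big)_{i=0}^m$$
on the compact set $\Omega$ defined by $\pi_g\ge1/(2M)$, $\sum_g\pi_g=1$, $|u_g|\le C_3$ and $1\le u_{g+1}-u_g\le A$. It is injective, because a signed measure with at most $2M$ atoms is zero if its moments of orders $0,\dots,2M-1$ vanish. Its Jacobian in $\mathbb R^{2M}$ is a confluent Vandermonde matrix with rescaled columns, and so is nonsingular. Hence $\Psi^{-1}$ is Lipschitz on $\Psi(\Omega)$.

Estimate the $i$th moment by averaging over clients the product of $i$ fresh copies of $\{X_k(h)-\bar X\}/d$. With $s=\sigma_h/d$, the bias is $O(h/d)$ and the variance is $O\{(s^2+s^{2m})/K\}$. Take a nearest point $\Psi(\widetilde\pi,\widetilde u)$ of $\Psi(\Omega)$ and set $\widetilde\beta_g=\bar X+d\widetilde u_g$. With probability at least $0.9$,
$$\max_g|\widetilde\beta_g-\beta_g|\le C\big[d\wedge\{h+d(\sigma_h/d)^mK^{-1/2}\}\big].\tag{S.2}$$

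Take $h=\epsilon_1(d)$, which lies in the allowed range. Either $h=d$, or $KS^m(h/d)^{2+m/\rho}\ge1$. The latter inequality says that $d(\sigma_h/d)^mK^{-1/2}\le h$. In both cases (S.2) is $O(h)$. ∎

### S.3 Proofs of Propositions 3.1 and 3.2

We use the following published result.

**Dyson's lemma** (Esnault and Viehweg, 1984, Theorem 0.4). *Let $D_1\ge\dots\ge D_n$ be positive integers, and use the weights $1/D_\ell$. Let $\zeta_0,\dots,\zeta_M\in\mathbb C^n$ be points no two of which agree in any coordinate. Suppose that $G\ne0$ has degree at most $D_\ell$ in $v_\ell$ and index at least $s_g$ at $\zeta_g$. Then*
$$\sum_{g=0}^M\operatorname{vol}\Big\{u\in[0,1]^n:\sum_\ell u_\ell\le s_g\Big\}\le\prod_{j=1}^n\Big\{1+(M-1)\sum_{i>j}\frac{D_i}{D_j}\Big\}.$$

**Proof of Proposition 3.1.** Define $s<1$ by $Ms^n=1+\varepsilon^n/2$, with $\varepsilon>0$ so small that $s-2\varepsilon\ge1/D$. Until the last step, use the weights $1/D_\ell$, where $D_n$ and all ratios $D_\ell/D_{\ell+1}$ are large.

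*Nonvanishing.* We claim that no $F\neq0$ of weighted degree at most $1$ has index at least $s$ at all the points $b_g\mathbf 1$. Otherwise put
$$G(v)=\prod_\ell v_\ell^{D_\ell}\cdot F(1/v_1-1,\dots,1/v_n-1).$$
This is a polynomial of degree at most $D_\ell$ in $v_\ell$. All its monomials have weight at least $n-1$, so it has index at least $n-1$ at the origin. It has index at least $s$ at each point $\mathbf 1/(1+b_g)$. Dyson's lemma gives
$$1-\frac1{n!}+\frac{Ms^n}{n!}\le1+o(1)$$
as the ratios grow. This contradicts the choice of $s$.

*Counting.* Fix $g$. Among the real polynomials of weighted degree at most $1$, impose two sets of linear conditions:

- index at least $s$ at $b_{g'}\mathbf 1$ for every $g'\ne g$;
- vanishing of the Taylor coefficients at $b_g\mathbf 1$ with weight in $(\varepsilon,s)$.

As $D_n\to\infty$, the ratio of conditions to unknowns tends to $Ms^n-\varepsilon^n<1$. So there is a solution $F$ with unit coefficient norm. Let $P$ be the part of its Taylor expansion at $b_g\mathbf 1$ of weight at most $\varepsilon$. By the first step, $P\ne0$. The set of all such pairs $(b,F)$ is compact. Hence $|\partial^{a_0}P(b_g\mathbf 1)|\ge c$ for some $a_0$ of weight at most $\varepsilon$, with $c$ independent of $b$.

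*Normalizing.* Define
$$\mathcal Ef=\sum_{a:\ \text{weight}\le\varepsilon}\frac{(b_g\mathbf 1-v)^a}{a!}\,\partial^{a+a_0}f.$$
By Taylor's formula, $\mathcal EP$ is the constant $\partial^{a_0}P(b_g\mathbf 1)$. The operator $\mathcal E$ does not raise weighted degrees, and it lowers indices by at most $2\varepsilon$. Put $\Phi_g=\mathcal EF/\mathcal EP$. Its coefficients are bounded, and $\Phi_g-\mathbb 1\{g=g'\}$ has index at least $s-2\varepsilon$ at each $b_{g'}\mathbf 1$. Rescaling the weights to $t_\ell=1/\{(s-2\varepsilon)D_\ell\}$ completes the proof. ∎

**Proof of Proposition 3.2.** Increasing the weights slightly does not lower any index and changes the degrees arbitrarily little. We may therefore assume that all weights are positive.

Put $J_\ell=\partial_\ell\Phi$, and let $\mathcal J$ be the ideal they generate in $\mathbb C[v]$. The polynomial $\Phi$ is constant on each irreducible component of the zero set of $\mathcal J$. By the Nullstellensatz, $\chi(\Phi)\in\mathcal J$ for some nonzero univariate polynomial $\chi$.

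Let $\mathcal O_g$ be the ring of formal power series at $\zeta_g$. Dividing by units gives $\{\Phi-\Phi(\zeta_g)\}^{\deg\chi}\in\mathcal J\mathcal O_g$. The values $\Phi(\zeta_g)$ are distinct, so Hermite interpolation yields polynomials $e_g$ in $\Phi$ with
$$e_g\equiv\mathbb 1\{g=g'\}\pmod{\mathcal J\mathcal O_{g'}}.$$
Let $C_0$ bound their weighted degrees.

For real $r$, let $V_r^0$ be the space of polynomials with $\deg_t\le r$, which is zero for $r<0$. Define
$$V_r^\ell=\sum_{i\ge0}J_\ell^iV^{\ell-1}_{r-io_\ell},\qquad H_\ell(s)=\int_{\mathbb R}e^{-sr}\dim V_r^\ell\,dr\quad(s>0).$$

*Lower bound on $H_n$.* We claim that, for any $f_g\in\mathcal O_g$, there is $F\in V^n_{r+C_0}$ such that $F-f_g$ has index at least $r$ at $\zeta_g$ for all $g$. For $r\le0$ take $F=0$. We now induct on $\lceil r/\min_\ell o_\ell\rceil$.

Truncate $f_g$ to a polynomial $P_g\in V^0_r$, and put $F_0=\sum_ge_gP_g$. In $\mathcal O_g$ we can write $P_g-F_0=\sum_\ell f_{g\ell}J_\ell$. By induction, some $F_\ell\in V^n_{r-o_\ell+C_0}$ approximates every $f_{g\ell}$ to index $r-o_\ell$. Then $F=F_0+\sum_\ell F_\ell J_\ell$ proves the claim.

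Counting Taylor coefficients gives $\dim V^n_{r+C_0}\ge M\dim V_r^0$ for almost every $r$. Hence $e^{sC_0}H_n(s)\ge MH_0(s)$.

*Upper bound on $H_n$.* This step is a weighted form of Bézout's inequality. With a new variable $T$, let $\mathcal V_r=\bigoplus_{i\ge0}T^iV^{\ell-1}_{r-io_\ell}$. Substituting $T=J_\ell$ maps $\mathcal V_r$ onto $V_r^\ell$, and the kernel contains $(T-J_\ell)\mathcal V_{r-D_\ell}$. So $\dim V_r^\ell\le\dim\mathcal V_r-\dim\mathcal V_{r-D_\ell}$, which gives
$$H_\ell(s)\le\frac{1-e^{-sD_\ell}}{1-e^{-so_\ell}}\,H_{\ell-1}(s).$$
Combine the two bounds and let $s\downarrow0$. ∎

### S.4 Proof of Theorem 3.3

Put $\varrho=\epsilon_{\rm loc}/d\le K^\xi$. In this proof, $\lesssim$ hides a factor $CK^{C\xi}$, with $C$ independent of $\xi$. We have
$$\sigma_{h_\ell}^2=\epsilon_{\rm loc}^2\eta^{-t_\ell/\rho},\qquad K^{-1}=\eta^{2+\kappa'/\rho}.$$
For small $\xi$, $h_n\le d$. By (S.2) and (3.1), $\max_g|\widetilde\beta_g-\beta_g|\lesssim h_n$ with probability at least $0.9$. Condition on such a pilot. By construction $b\in\mathcal B$.

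Let client $k$ belong to group $g$. Since $h_n\le h_\ell$ for $\ell\in[n]$, Lemma 3.1 gives
$$|\mathbb EY_{k\ell}-b_g|\lesssim\varrho\eta^{t_\ell},\qquad\mathbb E(Y_{k\ell}-b_g)^2\lesssim\varrho^2\eta^{-t_\ell/\rho}.$$
Each $\Phi_{g'}-\mathbb 1\{g'=g\}$ is a bounded linear combination of monomials $(v-b_g\mathbf 1)^a$ with $1\le t\cdot a\le D$. The U-statistic version of such a monomial is an average of products of independent copies of the $Y_{k\ell}-b_g$. This holds because a symmetric multi-affine function is determined by its diagonal. Writing $\boldsymbol e_g$ for the $g$th basis vector, we obtain
$$\|\mathbb EZ_k-\boldsymbol e_g\|\lesssim\varrho\eta,\qquad\mathbb E\|Z_k-\boldsymbol e_g\|^2\lesssim\varrho^2\eta^{-D/\rho}.$$
The same argument for the Lagrange polynomials gives
$$\|\mathbb EW_k-\boldsymbol e_g\|\lesssim\eta^{t_n},\qquad\mathbb E\|W_k\|^2\lesssim\eta^{-Mt_n/\rho}.$$

Let $u_g=(\beta_g-\widetilde\beta_1)/d$ and $\varepsilon_k=Y_{k0}-Z_k^\top u$. Then $|\mathbb E\varepsilon_k|\lesssim\varrho\eta$ and $\mathbb E\varepsilon_k^2\lesssim\varrho^2\eta^{-D/\rho}$. Moreover, $W_k$ is independent of $(Z_k,Y_{k0})$, and $K^{-1}\eta^{-(D+Mt_n)/\rho}\le\eta^2$ by (3.1). Therefore
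$$\mathbb E\Big\|\frac1K\sum_kW_k\varepsilon_k\Big\|^2\lesssim\varrho^2\eta^2,\qquad\mathbb E\Big\|\frac1K\sum_kW_kZ_k^\top-\operatorname{diag}(\pi)\Big\|^2\lesssim\eta^{2t_n}.$$

For small $\xi$, the second bound tends to zero. The matrix $K^{-1}\sum_kW_kZ_k^\top$ then has a bounded inverse with probability tending to one. With overall probability at least $3/4$,
$$\|\widehat\beta-\beta\|=d\|\widehat u-u\|\le CK^{C\xi}\epsilon_{\rm loc}\eta.$$
Since $\kappa'<\kappa$, a sufficiently small $\xi$ gives the theorem. ∎

### S.5 Tools for the lower bounds

We work in the covariate-free model. It embeds in the regression model by taking $x_1\equiv1$ and adding independent random signs with zero coefficients.

We use Le Cam's method with two priors. Each fixes $\beta$ and draws the clients' laws independently. The group probabilities will be close to $1/M$, so the group-size condition holds with probability tending to one. Suppose that the client-wise $\chi^2$ divergences sum to at most $1/10$, apart from approximations of total variation $O(K^{-2})$ per client. The total variation distance between the two experiments is then below $1/4$. The minimax error is thus at least half the sup-norm distance between the two values of $\beta$.

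Write $\bar d=3d/2$. Consecutive tail indices will differ by approximately $\bar d$ and lie within $O(d)$ of one. The gap condition and the bound $|\theta_k|\le1/\log N$ then hold.

**Lemma S.1 (Moment bound).** *For $\ell\in[n]$, let $I_\ell\subset(z_\ell,\infty)$ be an interval, where $z_\ell\ge0$. Let $Q_u$ be the law of $N$ independent observations with hazard $1+\sum_\ell u_\ell\mathbb 1_{I_\ell}$. Put $r_\ell=(e^{z_\ell}/N)^{1/2}\wedge(4n)^{-1}$. Suppose that $\Pi,\Pi'$ are probability measures supported on $\{|u_\ell|\le r_\ell/2\text{ for all }\ell\}$, with $\Pi(\{0\})\ge c$. Then*
$$\chi^2\Big(\int Q_u\,d\Pi',\int Q_u\,d\Pi\Big)^{1/2}\le C\sum_ar^{-a}\Big|\int u^a\,d(\Pi'-\Pi)\Big|.$$

*Proof.* The likelihood ratio of one observation with respect to $u=0$ is
$$f_u(z)=\Big\{1+\sum_\ell u_\ell\mathbb 1_{I_\ell}(z)\Big\}\exp\Big\{-\sum_\ell u_\ell\,|I_\ell\cap[0,z]|\Big\}.$$
It is entire in $u$, and $\mathbb E_0f_u=1$ for all complex $u$ with $|u_\ell|\le r_\ell$. Put $w_\ell=|u_\ell|(1+z-z_\ell)\mathbb 1\{z>z_\ell\}$. By convexity,
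$$|f_u-1|\le e^{\sum_\ell w_\ell}-1\le\frac1n\sum_\ell(e^{nw_\ell}-1).$$
Since $n|u_\ell|\le1/4$, we have $\mathbb E_0(e^{nw_\ell}-1)^2\le C|u_\ell|^2e^{-z_\ell}\le C/N$.

The $N$-fold likelihood ratio therefore has squared $L^2(Q_0)$ norm at most $(1+C/N)^N$ on the polydisc. By Cauchy's estimate, its coefficient of $u^a$ has norm at most $Cr^{-a}$. Integrate the power series against $\Pi'-\Pi$, and use $\int Q_u\,d\Pi\ge cQ_0$. ∎

We record one application. Start from the uniform law on $\{0,\dots,M-1\}$, and apply the inverse function theorem to the map $\Psi$ of Section S.2. For small $\eta$, this gives an $M$-atomic law with the same moments below order $m$ and with $m$th moment larger by $\eta$.

Its atoms and weights move by $O(\eta)$, so the $i$th moments differ by at most $C^i\eta$. Some atom moves by at least $c\eta$. Indeed, the first $M$ moment equations bound the change in the weights by a multiple of the change in the atoms.

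Scale both laws by $\bar d$ and call them the *matched pair*. For $n=1$, Lemma S.1 gives
$$\chi^2\le C\eta^2(d/r_1)^{2m}\qquad\text{whenever }d/r_1\le c.\tag{S.3}$$

The next lemma shows that the reports cannot distinguish certain step hazards from hazards satisfying (2.1).

**Lemma S.2 (Imitating a step hazard).** *There is $c_0>0$ with the following property. Let $0=z_0<z_1<\dots<z_n<z_{n+1}=\infty$, with $n$ bounded and $e^{-\rho z_n}\ge\epsilon_{\rm or}/\log N$. Let $|\alpha-1|\le1/\log N$. Consider the hazard equal to $a_\ell$ on $(z_\ell,z_{\ell+1}]$, where*
$$|a_\ell-\alpha|\le\frac{c_0e^{-\rho z_\ell}}{\log N}\quad(\ell<n),\qquad|a_n-\alpha|\le c_0e^{-\rho z_n}.$$
*There is a law satisfying (2.1) with tail index $\alpha$ whose reports at the thresholds $e^{z_1},\dots,e^{z_n}$ are within total variation $K^{-2}$ of those under the step hazard. If $a_n=\alpha$, reports at higher thresholds may be added.*

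*Proof.* Consider a band of length $\Delta=z_{\ell+1}-z_\ell$, and write $a=a_\ell$. If $\Delta\le1$, then (2.1) already holds on the band for small $c_0$, and we leave it unchanged.

Otherwise, condition on $z>z_\ell$. Replace the density $ae^{-as}$ of the excess on $(0,\Delta]$ by
$$\omega\alpha e^{-\alpha s}+\phi(s)\mathbb 1\{s\le1\}.$$
Here $\omega=e^{(\alpha-a)\Delta}$ if $\Delta<\infty$, and $\omega=1$ otherwise. The polynomial $\phi$ has degree at most $J$ and is chosen to preserve the moments of orders $0,\dots,J$ on the band.

Finite bands have length $O(\log N)$, so $|\omega-1|+\sup_{[0,1]}|\phi|\le C_Jc_0e^{-\rho z_\ell}$. For $1\le s\le\Delta$ the new conditional survival function is $\omega e^{-\alpha s}$, so the hazard is exactly $\alpha$. For $s\le1$ the hazard is $\alpha+O(C_Jc_0e^{-\rho z_\ell})$. Thus (2.1) holds when $c_0$ is small in terms of $J$. If $a_n=\alpha$, the last band is unchanged.

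All band probabilities are preserved. The reports are functions of the count and sum in each band and block, together with the observations in the last band if higher thresholds are added. Outside probability $e^{-N^c}$, each modified band contains $r\ge N^c$ observations of each block. Conditioning on the counts, it suffices to show that the old and new normalized band densities $f,f'$ satisfy
$$\|f^{*r}-(f')^{*r}\|_1\le Cr^{-(J-1)/2}.\tag{S.4}$$
We can then take $J$ large in terms of $\nu$ and $\rho$.

We prove (S.4) by Lindeberg's replacement argument. Both densities are at least $c\varphi$, where $\varphi$ is the uniform density on $[0,1]$. The density $\varphi^{*i}$ is unimodal with maximum $O(i^{-1/2})$, so its derivative has $L^1$ norm $O(i^{-1/2})$. Splitting the convolution into $J+1$ parts shows that its $(J+1)$th derivative has $L^1$ norm $O(i^{-(J+1)/2})$.

The first $J$ moments of $f$ and $f'$ agree, and their next moments are bounded. Taylor's formula therefore gives $\|(f-f')*\varphi^{*i}\|_1\le Ci^{-(J+1)/2}$. Now replace the $r$ factors one at a time. At each step, at least $cr$ of the other factors are drawn from their uniform component, except with probability $e^{-cr}$. Summing over the $r$ steps gives (S.4). ∎

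### S.6 Proof of Theorem 3.4

For $c\epsilon_{\rm or}\le\epsilon\le d$, define $z_1\le z_2$ by $e^{-\rho z_1}=C_4d$ and $e^{-\rho z_2}=C_4\epsilon$. Consider the hazards
$$1+u_1\mathbb 1\{z>z_1\}+u_2\mathbb 1\{z>z_2\},\qquad|u_1|\le2Md,\quad|u_2|\le\epsilon.$$
For large $C_4$ they satisfy (2.1) with $\alpha=1+u_1+u_2$. In Lemma S.1,
$$(d/r_1)^2\asymp S,\qquad(\epsilon/r_2)^2\asymp N\epsilon^{1/\gamma}\le S.$$
Under the null, the groups have $u_1=0,\bar d,\dots,(M-1)\bar d$ and $u_2=0$.

First, fix balanced labels and change $u_2$ to $\epsilon$ in the first group. Each client contributes $\chi^2\le CN\epsilon^{1/\gamma}$. This gives the bound $c\epsilon_{\rm or}$, even with known labels. It also proves the first assertion when $S$ is bounded below.

Next, let $S$ be small and draw the labels uniformly. Under the alternative, put $u_2=-\epsilon$ in the first group and $u_2=\epsilon$ in the second. The moments of $u_1^iu_2^j$ agree unless $j\ge1$ and $i+j\ge2$. Lemma S.1 gives $\chi^2\le CSN\epsilon^{1/\gamma}$. We may therefore take $\epsilon=c\{d\wedge(NKS)^{-\gamma}\}$. Since $(NKS)^{-\gamma}=\epsilon_{\rm or}\epsilon_{\rm loc}/d$, the first assertion follows.

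Under this null, each group's sample law is within $\chi^2$ divergence $O(S)$ of that of the first group. This justifies the remark on classification after Corollary 3.1.

Finally, let $d\le d_*$, so that $KS^m\le1$. Set $u_2=0$ and draw $u_1$ from the matched pair, with $\eta$ a small constant. By (S.3), $K\chi^2\le C\eta^2$, so the error is at least $cd$. Section S.2 gives the matching upper bound. ∎

### S.7 Proof of the lower bound in Theorem 3.1

If $S>K^{1/(2\rho)}$, then $\epsilon_1(d)=\epsilon_{\rm or}$ and Theorem 3.4 applies. Otherwise put
$$\eta=c_2\{1\wedge(KS^m)^{-\rho/(2\rho+m)}\},\qquad\epsilon=d\eta=c_2\epsilon_1(d),$$
with $c_2$ small. Let $\alpha_g$ and $\alpha_g'$ be one plus the atoms of the matched pair. We choose the priors client by client, according to the log-threshold $\zeta$. Let $C_5$ be a large constant, independent of $c_2$.

*Low threshold: $e^{-\rho\zeta}\ge C_5\epsilon$.* Draw the label uniformly under both hypotheses. Under the null, use the constant hazard $\alpha_g$. Since $|\alpha_g-\alpha'_g|\le C\epsilon$, Lemma S.2 provides a law with tail index $\alpha_g'$ whose reports are within $K^{-2}$ in total variation.

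*High threshold: $e^{-\rho\zeta}<C_5\epsilon$.* Draw $\alpha-1$ from the matched pair. If $\zeta>4\log(NK)$, use constant hazards. An exceedance then has probability at most $K^{-2}$.

Otherwise, use the hazard $\alpha+(1-\alpha)\zeta$ on $(0,1]$ and $\alpha$ afterwards. It satisfies (2.1) because $d\log N\to0$. Its integral up to $\zeta$ equals $\zeta$. The reports therefore have the same law as under the hazard $1+(\alpha-1)\mathbb 1\{z>\zeta\}$. For that hazard, using $S\le K^{1/(2\rho)}$,
$$(d/r_1)^2\le CS\eta^{1/\rho}\le Cc_2^{1/\rho}.$$
So (S.3) applies and gives
$$\chi^2\le CS^m\eta^{2+m/\rho}\le Cc_2^{2+m/\rho}/K.$$

The two values of $\beta$ differ by at least $c\epsilon$. Taking $c_2$ small completes the proof. ∎

### S.8 Proofs of Theorem 3.2 and Corollary 3.1

Write $\delta=\delta_L$, and number the groups $g=0,\dots,M-1$. We first derive an algebraic consequence of Proposition 3.2.

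**Lemma S.3.** *Let $n\le L+1$ and $t\in[0,1-\delta)^n$. Suppose that $\deg_tF\le1+\delta$ and $\deg_tP\le2\delta$, and that $F-gP$ has index at least $1-\delta$ at $g\mathbf 1$ for every $g$. Then $P(g\mathbf 1)=0$ for every $g$.*

*Proof.* Put $n'=L+1$. Remove from $[2/3,5/6]$ the intervals $(t_\ell,t_\ell+1/(12n'))$. What remains has measure at least $1/12$. Averaging over it gives a point $\vartheta$ with
$$\vartheta-t_\ell\ge\frac1{12n'}\ \text{ whenever }t_\ell<\vartheta,\qquad\sum_{t_\ell<\vartheta}\frac1{\vartheta-t_\ell}\le12n'\log(12n').$$

Call $v_\ell$ *upper* if $t_\ell\ge\vartheta$, and *lower* otherwise. By the degree bounds, $P$ involves only lower variables, and
$$F=F_0+\sum_{\ell\text{ upper}}v_\ell F_\ell.$$
Here $F_0$ and the $F_\ell$ involve only lower variables, and $\deg_tF_\ell\le1+\delta-\vartheta$ for upper $\ell$. Each such $F_\ell=\partial_\ell(F-gP)$ vanishes at $g\mathbf 1$, because $t_\ell<1-\delta$. It therefore suffices to show that $\widetilde P=P-\sum_{\ell\text{ upper}}F_\ell$ is zero.

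Setting the upper variables equal to $g$ shows that $F_0-g\widetilde P$ has index at least $1-\delta$ at $g\mathbf 1$. If $\widetilde P\ne0$, choose $a$ such that $\partial^a\widetilde P$ is a nonzero constant. Then $t\cdot a\le1+\delta-\vartheta<1-\delta$. Hence $\Phi=\partial^aF_0$ takes the $M$ distinct values $g\,\partial^a\widetilde P$ at the points $g\mathbf 1$.

For each lower variable, $\partial_\ell\Phi$ has weighted degree at most
$$D_\ell=1+\delta-t\cdot a-t_\ell\ge\vartheta-t_\ell\ge4\delta.$$
Its index at each point is at least $D_\ell-2\delta$. Proposition 3.2 now gives
$$M\le\prod_{\ell\text{ lower}}\Big(1-\frac{2\delta}{D_\ell}\Big)^{-1}\le\exp\{48\,\delta n'\log(12n')\}\le M^{0.48},$$
which is a contradiction. ∎

**Proof of Theorem 3.2.** Put $\eta=K^{-\rho/(2\rho+\kappa)}$ and $B=\lceil1/\xi\rceil$. By Theorem 3.4 we may assume that $d\eta\ge\epsilon_{\rm or}$. The tail indices will be $1+\bar dg$ under the null and $1+\bar dg(1+\eta)$ under the alternative. Fix a client.

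*Step 1: reduction to step hazards.* Assign to a level $z$ the weight $t$ defined by $e^{-\rho z}=d\eta^t\log^2N$. Let $z_1$ and $z_{n+1}$ be the levels of weights $0$ and $1-\delta$. Let $z_2<\dots<z_n$ be the client's log-thresholds strictly between them. Then $n\le L+1$. Write $t_\ell$ for the weight of $z_\ell$, and $t=(t_1,\dots,t_n)$.

For $(v,s)\in\mathbb R^n\times\mathbb R$, consider the hazard equal to

- $1$ below $z_1$;
- $1+\bar dv_\ell$ on $(z_\ell,z_{\ell+1}]$, for $\ell\in[n]$;
- $1+\bar ds$ above $z_{n+1}$.

Suppose that $|s|\le M$ and $|v_\ell-s|\le C\eta^{t_\ell}$ for all $\ell$. Then Lemma S.2 applies with $\alpha=1+\bar ds$, after adding the log-thresholds below $z_1$ as knots. It therefore suffices to construct two priors on such pairs $(v,s)$.

*Step 2: linear functionals.* Let $V(r)$ be the span of the monomials $v^a$ with $|a|\le B$ and $t\cdot a\le r$. We seek functionals
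$$\Lambda_gf=\sum_{|a|\le B,\ t\cdot a<1-\delta}\lambda_{ga}\,\partial^af(g\mathbf 1)$$
that satisfy
$$\sum_g\Lambda_gF=0\ \ \text{for }F\in V(1+\delta),\qquad\sum_gg\Lambda_gP=\sum_ggP(g\mathbf 1)\ \ \text{for }P\in V(2\delta).\tag{S.5}$$
By linear duality, this system is solvable provided that $\sum_ggP(g\mathbf 1)=0$ whenever every $F-gP$ has index at least $1-\delta$ at $g\mathbf 1$. Lemma S.3 guarantees this.

The system depends on $t$ only through subsets of $\{a:|a|\le B\}$. There are finitely many such systems, so the $\lambda_{ga}$ can be chosen uniformly bounded.

*Step 3: the priors.* Let $U_g$ be uniform on the grid $g\mathbf 1+\prod_\ell\eta^{t_\ell}\{0,1/B,\dots,1\}$. Put $\bar f(v)=\int f(v+v')\,U_0(dv')$. Choose a signed measure $\mu_g$ on the same grid such that
$$\int f\,d\mu_g=-\frac{\eta}{1+\eta}\,\Lambda_g\bar f\tag{S.6}$$
for all $f$ of total degree at most $B$.

In the coordinates $(v_\ell-g)/\eta^{t_\ell}$, the grid is fixed and determines such polynomials. The derivative $\partial^a$ acquires the factor $\eta^{-t\cdot a}\le\eta^{-(1-\delta)}$. We can thus choose $\mu_g$ with total variation $O(\eta^\delta)$, and then $U_g+\mu_g\ge0$ for large $N$.

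Writing $\mathsf d_s$ for a point mass, define
$$\Pi=\frac1M\sum_gU_g\otimes\mathsf d_g,\qquad\Pi'=\frac1M\sum_g(U_g+\mu_g)\otimes\mathsf d_{g(1+\eta)}.$$
Taking $F=1$ in (S.5) shows that $\Pi'$ is a probability measure. Both priors meet the conditions of Step 1, and $\Pi(\{0\})\ge c$.

*Step 4: moments.* Let $\Delta_{a,i}$ be the difference between the two moments of $v^as^i$. Give this monomial the weight $t\cdot a+i(1-\delta)$.

Suppose first that $|a|+i\le B$. Then $\Delta_{a,i}=O(\eta)$ by (S.6). We claim that $\Delta_{a,i}=0$ if the weight is at most $1+\delta$. In that case $i\le1$. The map $f\mapsto\bar f$ preserves every $V(r)$, so for $i=0$ the claim follows from the first equation in (S.5). For $i=1$, we have $f=v^a\in V(2\delta)$, and the second equation gives
$$M\Delta_{a,1}=\eta\sum_gg\bar f(g\mathbf 1)-\eta\sum_gg\Lambda_g\bar f=0.$$
For $|a|+i>B$, we use only the bound $|\Delta_{a,i}|\le C^{|a|+i}$.

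*Step 5: the divergence.* Apply Lemma S.1 with $u=\bar d(v,s)$. Since $S=K^{-\xi/\gamma}$, $1/\gamma>2$ and $K$ is a power of $N$,
$$(\bar d/r_\ell)^2=\tfrac94S\eta^{t_\ell/\rho}(\log N)^{2/\rho}\le K^{-2\xi}\eta^{t_\ell/\rho},\qquad\ell\in[n+1].$$
The terms of total degree above $B$ sum to $O(K^{-\xi B})=O(K^{-1})$. Each remaining nonzero term is $O(\eta^{1+(1+\delta)/(2\rho)})$. Therefore
$$\chi^2\le C\eta^{2+(1+\delta)/\rho}+CK^{-2}=o(1/K),$$
because $\kappa<1+\delta$. All constants are uniform in the client's thresholds. The two values of $\beta$ differ by at least $cd\eta$, which proves the theorem. ∎

**Proof of Corollary 3.1.** For large $i$, apply Theorem 3.2 with $\xi=1/i$ and $\kappa=1+(1-1/i)\delta_L$. Choose increasing $N_i$ such that, for $N\ge N_i$ and all $L,q\le i$,
$$K^{1/i}\ge i,\qquad R_L(\epsilon_{\rm loc}K^{-1/i})\ge\epsilon_{\rm loc}K^{-\rho/(2\rho+\kappa)-2/i}.$$
Set $d=\epsilon_{\rm loc}K^{-1/i}$ for $N_i\le N<N_{i+1}$. Then $S\to0$, $S=K^{-o(1)}$ and $\kappa_L\ge1+\delta_L$.

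Theorem 3.1 gives $\kappa_1=m$, and Theorem 3.3 gives $\kappa_L\le M^{1/(L-1)}$. Letting $L$ grow in Theorem 3.3 and using Theorem 3.4 gives $R(d)=\epsilon_{\rm or}K^{o(1)}$. ∎

## References

Chen, L., Li, D., and Zhou, C. (2022). Distributed inference for the extreme value index. *Biometrika*, 109, 257–264.

Chen, L., Oesting, M., and Zhou, C. (2025). Clustering tails in high dimension. arXiv:2506.19414.

*Detecting distinct tail shapes from grouped maxima* (2026). arXiv:2612.13223.

Dupuis, D. J., Engelke, S., and Trapin, L. (2023). Modeling panels of extremes. *Annals of Applied Statistics*, 17, 498–517.

Dyson, F. J. (1947). The approximation to algebraic numbers by rationals. *Acta Mathematica*, 79, 225–240.

Esnault, H., and Viehweg, E. (1984). Dyson's lemma for polynomials in several variables (and the theorem of Roth). *Inventiones Mathematicae*, 78, 445–490.

Geng, H., Peng, L., Zou, C., and Cui, X. (2026). Efficient federated estimation and inference for high-dimensional tail index regression. arXiv:2606.03154.

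Hall, P., and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics*, 12, 1079–1084.

Heinrich, P., and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2844–2870.

Nicolau, J., and Rodrigues, P. M. M. (2024). A simple but powerful tail index regression. arXiv:2409.13531.

Sasaki, Y., Tao, J., and Wang, Y. (2024). High-dimensional tail index regression. arXiv:2403.01318.

Wang, H., and Tsai, C.-L. (2009). Tail index regression. *Journal of the American Statistical Association*, 104, 1233–1240.

Wu, Y., and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 1981–2007.

Yang, T. T. (2025). On the rank condition of tail index regressions and a comparative study with extremal quantile regression. arXiv:2510.01535.

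Yoshida, T., Momoki, K., and Kawano, S. (2026). Structural grouping of extreme value models via graph fused lasso. arXiv:2602.15291.
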